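\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\title{Logarithmic Width Is the Threshold of Computability\\ for Robust Memorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known results on robust memorization bound the radius of robustness that ReLU networks of a given width can guarantee on all separated datasets. We study the best radius for one given dataset, when the width is $k$ and the depth is unrestricted. We show that this problem passes from polynomial time to undecidable at width logarithmic in the number $N$ of samples. If $k=\Omega(\log N)$, a network within a constant factor of the optimal radius can be found in polynomial time, and the factor tends to one as $k/\log N\to\infty$. If $5\le k=o(\log N)$, no algorithm, whatever its running time, approximates the optimal radius within a constant factor, or even within $N^{0.99/k}$. Moreover, the least width that robustly memorizes a dataset is uncomputable, and lowering the width by one can raise the required depth from $O(N^3)$ to more than any computable function of $N$.
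\end{abstract}

\section{Introduction}

A neural network \emph{robustly memorizes} a labeled dataset if it outputs the correct label on a ball of radius $\sigma$ around each of the $N$ data points. For $\sigma=0$, constant width is enough \citep{vardi22a}. For $\sigma>0$, width becomes a real constraint. \citet{egosi} proved that if differently labeled points of $\R^d$ are at distance at least $\delta$, then width $k\geq7$ always allows a radius of order $\delta d^{-1/2}N^{-2/(k-6)}$. They also proved that for $k<d$ some datasets allow no more than order $\delta N^{-2/k}$.

These bounds concern the hardest dataset, and they can be very far from the truth on a particular one. A linearly separable dataset with a large margin, for example, needs only constant width for every $N$ and $d$. A user who has fixed the data and the width wants to know how much robustness is available on \emph{that} data, and how to get it. We therefore write $\sigma_k(\D)$ for the best radius that networks of width $k$ and arbitrary depth achieve on a dataset $\D$, and ask: Can $\sigma_k(\D)$ be computed or approximated, and how deep must a network be to come close to it?

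In this work we determine, for all widths $k\ge5$, when a constant-factor approximation is possible. Our results are the following:

\begin{itemize}
\item For every $k\ge2$, a randomized polynomial-time algorithm finds a width-$k$ network whose radius is within a factor $40N^{2/(k-1)}$ of $\sigma_k(\D)$. For $k\gg\log N$ the factor is $1+O(\sqrt{\log N/k})$ (Theorem~\ref{thm:alg}).
\item For $5\le k=o(\log N)$, no algorithm approximates $\sigma_k(\D)$ within a factor $N^{(1-\epsilon)/k}$, for any fixed $\epsilon\in(0,1)$ (Theorem~\ref{thm:undec}). No complexity assumption is involved. In particular, it is undecidable whether width $5$ suffices to robustly memorize a finite rational dataset (Corollary~\ref{cor:width}).
\item For each fixed $k\ge5$ and each computable function $L$, there are datasets on which width $k$ achieves every radius below $\delta/2$, but needs depth more than $L(N)$ even for a radius that is a vanishing fraction of $\delta$. Width $k+1$ achieves radius $\delta/4$ on the same datasets at depth $O(N^3)$ (Theorem~\ref{thm:depth}).
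\end{itemize}

Logarithmic width, which \citet{egosi} identified as a threshold of expressive power, is thus also a computational threshold. Above it, nearly optimal robustness can be reached efficiently on every dataset. Below it, neither a computable running time nor a computable depth is enough.

\section{Related Works}

\paragraph{Robust memorization.}
Bounds on the size of robustly memorizing networks were given by \citet{li}, \citet{yu}, \citet{egosi} and \citet{kim}. All are worst-case over datasets. We use two ideas of \citet{egosi}: the first layer must keep differently labeled balls apart, and robustness on a fine sample of a shape forces the correct output on the whole shape.

\paragraph{Narrow networks and topology.}
ReLU networks on $\R^d$ are universal approximators at width $d+1$ and not at width $d$ \citep{hanin,johnson}. \citet{olah} suggested that classification by narrow networks resembles untangling a link and may be computationally hard for that reason. \citet{ren} proved that a nonzero linking number prevents classification at width $d$. In the other direction, leaky ReLU networks of width $d$ approximate flows and diffeomorphisms \citep{duan,hwang}, which \citet{yang} applied to classification. \citet{lu} asked how much depth is needed to make up for a loss of width, and \citet{vardi22b} showed that a polynomial amount suffices for approximation when the width stays slightly above the input dimension.

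\paragraph{Hardness of training.}
Training a given ReLU architecture is $\exists\R$-complete \citep{bert}, and \citet{yu} proved NP-hardness of robust memorization for a small architecture. These problems are decidable. Undecidability and non-computability are known for sinusoidal activations \citep{hankala}, for data available only through approximations \citep{bast}, and for verifying an iterated network \citep{bournez}. We know of no earlier such result for fitting feedforward ReLU networks to exactly specified finite data. The passage from an unsolvable problem in group theory to non-computable geometric complexity is classical; see \citet{nab} on thick knots. \citet{mat} proved an analogous NP-hardness of approximation, with ratio $N^{\Omega(1/k)}$, for embedding metrics in $\R^k$.

\paragraph{Semidefinite relaxations.}
Our algorithm uses the relaxation known from fair PCA, where rounding $m$ constraints costs $O(\sqrt m)$ extra dimensions \citep{tanti}. We have up to $N^2/2$ constraints, so we need a different rounding. For small widths we use standard Gaussian rank reduction \citep{so}. For large widths we analyze a weighted Gaussian projection using the theorem of \citet{gordon}. The weights are suggested by the formula for expected projections of \citet{derez}.

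\section{Preliminaries}

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $B(x,r)$ for a closed Euclidean ball, $[t]_+=\max\{0,t\}$, and $[C]=\{1,\dots,C\}$.

\paragraph{Neural Networks.}
A network of \emph{depth} $L$ is a map $f=T^{(L)}\circ[\cdot]_+\circ\dots\circ[\cdot]_+\circ T^{(1)}$, where each $T^{(l)}:\R^{d_{l-1}}\to\R^{d_l}$ is affine with real coefficients, $d_L=1$, and $[\cdot]_+$ acts on each coordinate. It has \emph{width} $k$ if $d_1,\dots,d_{L-1}\le k$.

\paragraph{Data Assumptions and Robustness.}
A dataset is a set $\D=\{(x_i,y_i)\}_{i=1}^N\subset\R^d\times[C]$ in which at least two labels occur, with $C\le N$. Let $V(\D)=\{x_i-x_j: i<j,\ y_i\ne y_j\}$. The \emph{separation} $\delta=\min_{v\in V(\D)}\norm v$ is assumed to be positive.

\begin{definition}
A network $f$ \textbf{achieves radius $\sigma$} on $\D$ if $f=y_i$ on $B(x_i,\sigma)$ for all $i$. The \textbf{optimal radius} $\sigma_k(\D)$ is the supremum of the radii achieved on $\D$ by networks of width $k$ and any depth.
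\end{definition}

Differently labeled balls must be disjoint, so $\sigma_k(\D)\le\delta/2$.

\paragraph{Computation.}
An algorithm is a Turing machine. It receives a dataset with rational coordinates, and the width $k$ in unary.

\begin{definition}
An algorithm \textbf{estimates with ratio $\lambda$} if it always outputs a rational $s$ with $\sigma_k(\D)\le s\le\lambda\sigma_k(\D)$. It \textbf{trains with ratio $\lambda$} if it always outputs a network of width $k$ that achieves radius $\sigma_k(\D)/\lambda$. The ratio may depend on $N$ and $k$.
\end{definition}

\section{Main Results}

We state the results and then explain the ideas behind them. Complete proofs are in the appendices.

\subsection{Optimal Robustness With Large Width}

Define $s_k(\D)\ge0$ by the semidefinite program
\begin{equation}\label{eq:sdp}
4s_k(\D)^2=\max\Big\{\min_{v\in V(\D)}v^\top Mv\ :\ 0\preceq M\preceq I,\ \tr M\le k\Big\}.
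\end{equation}

\begin{theorem}\label{thm:alg}
Let $k\ge2$ and
\[
\alpha=\max\left\{\frac1{40}N^{-\frac2{k-1}},\ 1-6\sqrt{\frac{\ln N}{k}}\right\}.
\]
Every dataset satisfies $\alpha\, s_k(\D)\le\sigma_k(\D)\le s_k(\D)$. Moreover, a network of width $k$ and depth $O(CN^3k)$ that achieves radius $\alpha\,s_k(\D)$ can be found in expected polynomial time.
\end{theorem}

The factor $\alpha$ does not depend on the input dimension or on the data. Once $k\gg\log N$, the number $s_k(\D)$ gives the optimal radius of every dataset to leading order, and polynomial depth is nearly as good as unlimited depth.

\subsection{Optimal Robustness With Small Width}

For $k=o(\log N)$ the ratio in Theorem~\ref{thm:alg} grows with $N$. Our main theorem shows that such a loss is unavoidable, even with no limit on the running time. Call $k=k(N)$ a \emph{small width} if it is a computable function with $k(N)\ge5$ and $\liminf_{N\to\infty}k(N)/\log N=0$. Every constant $k\ge5$ is an example.

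\begin{theorem}\label{thm:undec}
Let $k=k(N)$ be a small width, and let $0<\epsilon<1$ and $\lambda\ge1$ be constants. No algorithm estimates or trains with ratio $\lambda N^{(1-\epsilon)/k}$, even for datasets with two classes.
\end{theorem}

Together, the two theorems give a dichotomy.

\begin{corollary}\label{cor:threshold}
Let $k(N)\ge5$ be computable.
\begin{itemize}
\item If $k(N)=\Omega(\log N)$, then one can train with a constant ratio in expected polynomial time.
\item Otherwise, no algorithm trains or estimates with a constant ratio.
\end{itemize}
\end{corollary}

At a given depth, the existence of a robust network is decidable. The source of the difficulty is that the necessary depth cannot be bounded in advance.

\begin{theorem}\label{thm:depth}
Let $k=k(N)$ be a small width, let $0<\epsilon<1$, and let $L:\mathbb N\to\mathbb N$ be computable. For infinitely many $N$ there is a two-class dataset of $N$ rational points in $\R^k$ such that:
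\begin{enumerate}
\item Every radius $\sigma<\delta/2$ is achieved by some network of width $k$.
\item Every network of width $k$ that achieves radius $\frac\delta2N^{-(1-\epsilon)/k}$ has depth greater than $L(N)$.
\item Some network of width $k+1$ and depth $O(N^3\sqrt k)$ achieves radius $\delta/4$.
\end{enumerate}
\end{theorem}

One can also fix the radius and minimize the width. In that formulation the uncomputability lies entirely in the last neuron.

\begin{corollary}\label{cor:width}
It is undecidable whether a given two-class dataset admits a network of width $5$ with radius $\delta/4$. On the other hand, given $\D$ and a rational $\sigma<\delta/2$, one can compute an integer $n$ such that the least width achieving radius $\sigma$ is $n$ or $n+1$.
\end{corollary}

\begin{remark}[Variants]
The hard datasets lie in $\R^k$. Appending zero coordinates does not change $\sigma_k$, so the negative results also hold in the regime $k<d$. They remain true if the label is read by thresholding the output, since item 2 of Theorem~\ref{thm:sep} covers that case. For constant $k$, Theorem~\ref{thm:undec} holds for perturbations in any $l_p$ norm, since norms on $\R^k$ are equivalent and $\lambda$ is arbitrary. Randomization does not help, since a language decided with bounded error is decidable.
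\end{remark}

\subsection{Proof Intuition}

The first layer of a robust network of width $k$ defines a projection of rank at most $k$ that keeps every $v\in V(\D)$ longer than $2\sigma$. The program \eqref{eq:sdp} relaxes this condition. To prove Theorem~\ref{thm:alg}, we round its solution to a linear map into $\R^{k-1}$, and show that the one spare neuron suffices to classify the projected balls in polynomial depth.

The negative results concern networks on $\R^k$ with no spare neuron. Fix a finitely presented group $G$ with unsolvable word problem, and build in $\R^k$ a container whose interior carries the fundamental group $G$. The container has one hole in its floor and one in its roof. A word $w$ in the generators determines a loop inside it. One class is a fine sample of the loop, and the other is a fine sample of the container.

If $w\ne1$, the loop is caught in the container, and no network of width $k$ separates the two. If $w=1$, there is a winding tube that enters through the floor, contains the loop, and leaves through the roof without touching the container. We show that a ReLU network of width exactly $k$ can straighten such a tube. Approximating the optimal radius would therefore decide whether $w=1$. A sample of $N$ points resolves a shape in $\R^k$ down to scale $N^{-1/k}$, so every word can be encoded as soon as $N^{1/k}$ is unbounded. This is the origin of the threshold at $k\approx\log N$.

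\section{Separation Without a Spare Neuron}

In this section $k=n+1\ge2$. We write points of $\R^k$ as $(u,z)$ with $u\in\R^n$, and call $z$ the \emph{height}.

\begin{definition}
A \textbf{sweep} is a smooth map $\Phi:\R^n\times\R\to\R^n$ such that each $\Phi_z=\Phi(\cdot,z)$ is a diffeomorphism of $\R^n$, and $\Phi(u,z)=u$ outside a compact subset of $\R^k$.
\end{definition}

\subsection{Conditions for the Existence of a Separating Network}

\begin{theorem}\label{thm:sep}
Let $A_1,A_2\subset\R^k$ be nonempty compact sets.
\begin{enumerate}
\item If $\Phi(A_1)\cap\Phi(A_2)=\emptyset$ for some sweep $\Phi$, then some network of width $k$ equals $1$ on $A_1$ and $2$ on $A_2$.
\item If some network of width $k$ is less than $3/2$ on $A_1$ and greater than $3/2$ on $A_2$, then every loop in $A_1$ is contractible in $\R^k\setminus A_2$.
\end{enumerate}
\end{theorem}

Item 2 follows from the perturbation argument of \citet{johnson}. Item 1 needs a new construction. Up to affine maps, a ReLU at width $k$ can only flatten a half-space onto its boundary, and this cannot be undone. We therefore flatten the space gradually, onto a rising horizontal hyperplane. At each step we bend the flattened part very slightly into a convex graph, and then flatten it again in an almost horizontal direction. This moves the flattened points by a nonlinear function of their position, at an arbitrarily small cost in height. As in \citet{duan}, a splitting scheme then combines elementary moves into a flow.

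For our loop and container, the sufficient condition and the necessary condition turn out to coincide. This gives the reduction behind all the negative results.

\begin{theorem}\label{thm:red}
Let $G$ be a finitely presented group. There are a computable function $c$ from words to positive integers and an algorithm with the following property. Given a word $w$ and integers $k\ge5$ and $N$ with $N^{1/k}\ge2c(w)$, the algorithm outputs a two-class dataset $\D$ of $N$ points in $\mathbb Q^k$, with rational separation $\delta$, such that:
\begin{enumerate}
\item If $w=1$ in $G$, then $\sigma_k(\D)=\delta/2$.
\item If $w\ne1$ in $G$, then $\sigma_k(\D)\le c(w)N^{-1/k}\delta$.
\end{enumerate}
\end{theorem}

\subsection{Comparison to Known Obstructions}

The lower bounds on width of \citet{egosi} and \citet{kim} show that every possible first layer merges two classes. Those of \citet{ren} use linking numbers. Both kinds of certificate can be checked by an algorithm. By Theorem~\ref{thm:red}, no checkable kind of certificate accounts for all failures at a width $k\ge5$. Otherwise, searching in parallel for a network and for a certificate would solve the word problem.

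\section{Conclusion}

We showed that approximating the optimal robustness of a dataset within a constant factor takes polynomial time at width $\Omega(\log N)$, and is impossible for any algorithm at smaller widths $k\geq5$. At those widths, a single neuron can be worth an uncomputable amount of depth.

Two questions remain open. The first is the exact exponent. We place the best computable ratio between $N^{(1-\epsilon)/k}$ and $40N^{2/(k-1)}$, and we do not know whether unbounded computation can beat polynomial time within this range. The second concerns widths $2$, $3$ and $4$. Our proof uses the fact that homotopic embedded circles in dimension $k-1\ge4$ are isotopic, and this fails in dimension three.

\appendix

\section{Additional Notations}\label{app:not}

Let $k=n+1$. We denote by $\F$ the set of finite compositions of affine maps $\R^k\to\R^k$ and the map $(u,z)\mapsto(u,[z]_+)$. On a compact set, a composition that uses the latter map $m$ times is computed exactly by $m$ hidden layers of width $k$. Indeed, a bounded coordinate passes through a ReLU if a large constant is added before it and subtracted after it.

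For an affine $a:\R^n\to\R$, the updates
\[
z\leftarrow\max\{z,a(u)\}=a(u)+[z-a(u)]_+,\qquad z\leftarrow\min\{z,a(u)\}=a(u)-[a(u)-z]_+,
\]
which leave $u$ unchanged, belong to $\F$ and take one layer each. We write $\overline\F$ for the closure of $\F$ under uniform convergence on compact sets. Its elements are continuous, and it is closed under composition.

The classical theorems that we use are stated in Appendix~\ref{app:back}.

\section{Proofs of the Main Results}

\subsection{Optimal Robustness With Large Width}

The first lemma is the first-layer argument of \citet{egosi}.

\begin{lemma}\label{lem:first}
If a network of width $k$ achieves radius $\sigma$ on $\D$, then some orthogonal projection $P$ of rank at most $k$ has $\norm{Pv}>2\sigma$ for all $v\in V(\D)$.
\end{lemma}

\begin{proof}
Let $P$ project onto the row space of the first weight matrix, and let $v=x_i-x_j\in V(\D)$. The points $x_i-Pv/2$ and $x_j+Pv/2$ differ by $v-Pv\in\ker P$, so the network gives them the same value. If $\norm{Pv}\le2\sigma$, they lie in balls with different labels, a contradiction.
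\end{proof}

\begin{lemma}\label{lem:round}
Let $0\preceq M\prec I$ and $S=M^{1/2}(I-M)^{-1/2}$. Let $\Gamma$ be an $n\times d$ standard Gaussian matrix, and let $P$ be the orthogonal projection onto the row space of $\Gamma S$. If $t=n/\sqrt{n+1}-\sqrt{\tr M}-1$ is positive, then for each $v\in\R^d$,
\[
\Pr\big(\norm{Pv}^2<v^\top Mv\big)\le e^{-t^2/2}.
\]
\end{lemma}

\begin{proof}
Let $x_0=(I-M)v$, and choose a unit vector $p$ with $Sx_0\in\R p$. Let $Y$ be the compact set of unit vectors in $\R p+M^{1/2}B(0,1)$. It does not depend on $\Gamma$. Since $I+S^2=(I-M)^{-1}$, completing the square gives, for all $x$,
\[
\norm{Sx}^2+\norm{x-v}^2=v^\top Mv+\norm{\xi}^2,\qquad\text{where }\xi=(I-M)^{-1/2}(x-x_0).
\]
Suppose that $\norm{Pv}^2<v^\top Mv$, and take $x=v-Pv$. Then $\Gamma Sx=0$, and the identity gives $\norm\xi<\norm{Sx}$. As $Sx=Sx_0+M^{1/2}\xi$, the vector $Sx/\norm{Sx}$ lies in $Y\cap\ker\Gamma$.

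It remains to bound the Gaussian width of $Y$. Let $\Pi=I-pp^\top$. Each $y\in Y$ can be written as $\langle y,p\rangle p+\Pi M^{1/2}b$ with $\norm b\le1$. For a standard Gaussian vector $g$, therefore,
\[
\mathbb E\max_{y\in Y}\langle g,y\rangle\le\mathbb E|\langle g,p\rangle|+\mathbb E\norm{M^{1/2}\Pi g}\le1+\sqrt{\tr M}.
\]
Theorem~\ref{bg:gauss}(1) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Write $s=s_k(\D)$ and $V=V(\D)$, and note that $|V|\le N^2/2$. The projection of Lemma~\ref{lem:first} is feasible in \eqref{eq:sdp}, so $\sigma_k(\D)\le s$.

Let $n=k-1$, $\theta=1-5\sqrt{\ln N/k}$ and $\alpha'=\max\{N^{-2/n}/33,\theta\}$. We find a matrix $W$ with at most $n$ rows such that
\begin{equation}\label{eq:W}
\norm W\le1\qquad\text{and}\qquad\norm{Wv}\ge2\alpha's\quad\text{for all }v\in V.
\end{equation}
If $n\ge d$, take $W=I$. Otherwise let $M$ be optimal in \eqref{eq:sdp} and let $\Gamma$ be an $n\times d$ standard Gaussian matrix.

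\emph{Case $\alpha'=N^{-2/n}/33$.} Take $W=\Gamma M^{1/2}/(10\sqrt n)$. By Theorem~\ref{bg:gauss}(2), $\mathbb E\norm W\le(\sqrt n+\sqrt{n+1})/(10\sqrt n)<1/4$, so $\Pr(\norm W>1)\le1/4$. The vector $\Gamma M^{1/2}v$ is a standard Gaussian vector in $\R^n$ multiplied by $\sqrt{v^\top Mv}\ge2s$. Apply Theorem~\ref{bg:gauss}(3) with $b=N^{-2/n}/(2\sqrt e)$. With probability at least $1-|V|2^{-n}N^{-2}\ge3/4$, all $v\in V$ have $\norm{Wv}\ge2sb/10$. Since $20\sqrt e<33$, \eqref{eq:W} holds with probability at least $1/2$.

\emph{Case $\alpha'=\theta$.} Here $0<\theta<1$. Apply Lemma~\ref{lem:round} to $\theta^2M$. We have
\[
t\ge(\sqrt k-1)-\theta\sqrt k-1=5\sqrt{\ln N}-2\ge2\sqrt{\ln N}.
\]
So with probability at least $1-|V|N^{-2}\ge1/2$, all $v\in V$ have $\norm{Pv}\ge2\theta s$. Let the rows of $W$ be an orthonormal basis of the range of $P$.

By \eqref{eq:W}, $W$ maps $B(x_i,\sigma)$ into $B(Wx_i,\sigma)$. Apply Lemma~\ref{lem:spare} to the points $Wx_i$ with $\kappa=1/(20\lceil\sqrt k\rceil)$, and absorb $W$ into the first layer. The resulting network has width $k$ and depth $O(CN^3k)$, and achieves radius $(1-\kappa)\alpha's$. This is enough, because even $(1-2\kappa)\alpha'\ge\alpha$.

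The spare relative error $\kappa$ pays for finite precision. The program \eqref{eq:sdp} has a bounded feasible set with the explicit interior point $I/(2d)$, and $s\ge\delta/(2\sqrt d)$. The ellipsoid method thus gives, in polynomial time, a rational feasible $M$ with relative loss at most $\kappa/10$. Mixing it with $I/d$ ensures $M\succeq\kappa I/(10d)$ at a further loss of $\kappa/10$. In the second case, the condition number of $\Gamma S$ then has polynomially many bits with probability at least $0.99$. In both cases it is therefore enough to carry the Gaussian samples, square roots and orthonormalization to polynomially many bits, and to shrink $W$ by a factor $1-\kappa/10$. The norm bound and the lengths $\norm{Wv}$ of a rational candidate can be checked exactly, and we repeat until the check succeeds.
\end{proof}

\subsection{Optimal Robustness With Small Width}

Throughout, we apply Theorem~\ref{thm:red} to a group $G$ with unsolvable word problem (Theorem~\ref{bg:word}). By decreasing $\epsilon$ and increasing $\lambda$, we may assume that both are rational.

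\begin{proof}[Proof of Theorem~\ref{thm:undec}]
Since $k$ is a small width, $N^{1/k(N)}$ is unbounded. Given a word $w$, we can therefore find by search an $N$ with $N^{\epsilon/k}>2\lambda c(w)$, where $k=k(N)$. Construct the dataset $\D$ of Theorem~\ref{thm:red}, and set
\[
\sigma'=\frac{\delta}{2\lambda N^{(1-\epsilon)/k}}>c(w)N^{-1/k}\delta .
\]
If $w=1$ then $\sigma_k(\D)=\delta/2$, and if $w\ne1$ then $\sigma_k(\D)<\sigma'$.

An estimate with ratio $\lambda N^{(1-\epsilon)/k}$ is thus at least $\delta/2$ if and only if $w=1$. Similarly, suppose a training algorithm with this ratio returns a network of depth $L$. Then $w=1$ if and only if some network of width $k$ and depth at most $L$ achieves radius $\sigma'$, which is decidable by Theorem~\ref{bg:tarski}. Either algorithm would solve the word problem of $G$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
If $k=\Omega(\log N)$, then $N^{2/(k-1)}$ is bounded and Theorem~\ref{thm:alg} applies. Otherwise $k$ is a small width and Theorem~\ref{thm:undec} applies.
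\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Item 3 holds for every two-class dataset in $\R^k$, by Lemma~\ref{lem:spare} with $\kappa=1/2$. Suppose that for all $N\ge N_0$ no dataset satisfies both items 1 and 2. Given $w$, choose $N\ge N_0$, $\D$ and $\sigma'$ as in the proof of Theorem~\ref{thm:undec}, with $\lambda=1$. If $w=1$, item 1 holds, so item 2 fails and some network of width $k$ and depth at most $L(N)$ achieves radius $\sigma'$. If $w\ne1$, no network of width $k$ does. Theorem~\ref{bg:tarski} then decides whether $w=1$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:width}]
For the first claim, use Theorem~\ref{thm:red} with $k=5$ and $N^{1/5}>4c(w)$. For the second, let $n$ be the least rank of an orthogonal projection with $\norm{Pv}>2\sigma$ for all $v\in V(\D)$. It is computable by Theorem~\ref{bg:tarski}. Width $n$ is necessary by Lemma~\ref{lem:first}, and width $n+1$ is sufficient by Lemma~\ref{lem:spare} applied to the projected data.
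\end{proof}

\section{Proofs for Separation Without a Spare Neuron}

\subsection{Proof of Theorem~\ref{thm:sep}}

\begin{proof}[Proof of item 1]
Let $\Delta>0$ be the distance between $\Phi(A_1)$ and $\Phi(A_2)$. For $i=1,2$, choose a finite $\Delta/8$-net of $\Phi(A_i)$ inside that set, and give its points the label $i$. By Lemma~\ref{lem:spare}, some network $f:\R^n\to\R$ of width $k$ achieves radius $\Delta/4$ on this dataset. By Lemma~\ref{lem:sweep}, there is a map in $\F$ whose first $n$ coordinates are within $\Delta/8$ of $\Phi$ on $A_1\cup A_2$. Feeding these coordinates to $f$ gives a network of width $k$ that equals $i$ on $A_i$.
\end{proof}

\begin{proof}[Proof of item 2]
Pad all hidden layers to exactly $k$ neurons. Perturb the matrices of $T^{(1)},\dots,T^{(L-1)}$ so that they are invertible, and replace the activation by $t\mapsto[t]_++\eta t$ with $\eta>0$. By compactness, if these changes are small enough then the new function $\tilde f$ still satisfies the strict inequalities on $A_1$ and $A_2$. Now $\tilde f=T^{(L)}\circ H$ for a homeomorphism $H$ of $\R^k$. The set $\{\tilde f<3/2\}$ is thus homeomorphic to the convex set $\{T^{(L)}<3/2\}$. It is contractible, contains $A_1$, and is disjoint from $A_2$.
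\end{proof}

\subsection{Proof of Theorem~\ref{thm:red}}

Let $n=k-1\ge4$, and regard $\R^2\subset\R^4\subset\R^n$ as coordinate subspaces. Every finitely presented group is known to be the fundamental group of a polyhedron in $\R^4$; see \citet{dran} for a more general theorem of Stallings. We need the generators to lie in a plane, so we include a construction.

\begin{lemma}\label{lem:poly}
There is a compact polyhedron $K\subset\R^4$ with $0\in K$ and $\pi_1(K,0)\cong G$, such that the generators of $G$ are represented by polygonal loops in $K\cap\R^2$ with rational vertices, and $K$ is a retract of its open $6$-neighborhood in $\R^n$ for every $n\ge4$.
\end{lemma}

\begin{proof}
Let $\Omega\subset\R^2$ be a closed rectangle with one open square hole for each generator, and with $0$ in its interior. Then $\pi_1(\Omega,0)$ is free, with a basis of rational polygonal loops. Draw the relators as closed polygons in the interior of $\Omega$, in general position. Traverse them one after another, and at each crossing let the strand that is met first pass over the other. This lifts them to a polygonal link in $\Omega\times(-1,1)$.

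Such a descending diagram represents the trivial link, so the components bound disjoint piecewise linear discs $D_j\subset\R^3$. Choose piecewise linear functions $h_j:D_j\to[0,1]$ that vanish exactly on $\partial D_j$, and put
\[
K=\big(\Omega\times[-1,1]\times\{0\}\big)\cup\bigcup_j\{(x,h_j(x)):x\in D_j\}.
\]
This attaches one $2$-cell along each relator, so $\pi_1(K,0)\cong G$ by van Kampen's theorem. A compact polyhedron is a retract of some neighborhood. After scaling $K$ by a large integer, this neighborhood contains the $6$-neighborhood of $K$ in $\R^4$. For $n>4$, first project to $\R^4$.
\end{proof}

\paragraph{The container.}
Let $Z$ be the set of points of $\mathbb Z^4$ at distance at most $1$ from $K$. This finite set depends only on $G$, and is built into the algorithm together with the generating loops. For $u\in\R^n$, let $\rho(u)$ be the distance from $u$ to $Z$, and let $U_t=\{u:\rho(u)<t\}$. Every point of $\R^4$ is within distance $1$ of $\mathbb Z^4$, so $\rho\le1$ on $K$. Also $0\in Z$, so $\rho(u)\le\norm u$. By Lemma~\ref{lem:poly}, $U_5$ retracts onto $K$. Define the compact sets
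\begin{align*}
Q&=\{(u,z):\rho(u)\le5,\ |z|\le3\},\\
\Sigma&=\{(u,z)\in Q:\rho(u)=5\}\cup\{(u,z)\in Q:|z|=3,\ \norm u\ge3\}.
\end{align*}
The set $\Sigma$ is the container. Fix an integer $R_0\ge8+\max_{p\in Z}\norm p$. Then $Q\subset B(0,R_0)$, and $R_0$ does not depend on $k$.

\paragraph{The loop.}
Given $w$, concatenate the generating loops and their reverses as $w$ prescribes. Traverse each edge using a fixed computable smooth step function whose derivatives all vanish at the endpoints. This gives a computable smooth map $\beta:\R/2\pi\mathbb Z\to K\cap\R^2$, and a computable integer $\ell\ge1$ that bounds its Lipschitz constant. The loop $\beta$ is contractible in $K$ if and only if $w=1$. Define
\[
\gamma(\theta)=(\beta(\theta),\cos\theta,\sin\theta,0)\in\R^n,\qquad A=\operatorname{im}\gamma\times\{0\}\subset\R^k,\qquad\delta=\frac1{10\ell}.
\]
The third and fourth coordinates make $\gamma$ a smooth embedding. Scaling them to zero is a homotopy from $\gamma$ to $\beta$ inside $\{\rho\le2\}$.

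\begin{lemma}\label{lem:no}
If $w\ne1$, then the loop $(\gamma,0)$ is not contractible in $\R^k\setminus\Sigma$.
\end{lemma}

\begin{proof}
Let $\nu(u)=\min\{1,[\norm u-3]_+\}\,u$. This map vanishes on $B(0,3)$, maps $B(0,4)\subset U_5$ into itself, and fixes all other points. So it maps $U_5$ to $U_5$, and is homotopic there to the identity along straight lines.

Let $Q'=\{\rho(u)<5,\ |z|<3\}$. Define $\phi:\R^k\setminus\Sigma\to U_5$ by $\phi(u,z)=\nu(u)$ on $Q\setminus\Sigma$, and $\phi=0$ outside $Q'$. These two pieces are relatively closed and cover the domain. They meet in $\{|z|=3,\ \norm u<3\}$, where $\nu=0$. Hence $\phi$ is well defined and continuous.

If $(\gamma,0)$ were contractible in $\R^k\setminus\Sigma$, then $\phi(\gamma,0)=\nu\circ\gamma$ would be contractible in $U_5$, and so would $\gamma$ and $\beta$. Retracting $U_5$ onto $K$ would give $w=1$.
\end{proof}

\begin{lemma}\label{lem:yes}
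If $w=1$, then there is a sweep $\Phi$ such that $\norm{\Phi}<2$ on the closed $\delta$-neighborhood of $A$, and $\Phi(u,z)=u$ whenever $\rho(u)\ge3$ or $|z|\ge2$.
\end{lemma}

\begin{proof}
For $(a,s,b)\in\R^2\times\R\times\R^{n-4}$ with $\norm{(a,s,b)}<1$, put
\[
\tau(\theta,a,s,b)=\big(\beta(\theta)+a,\ (1+s)\cos\theta,\ (1+s)\sin\theta,\ b\big).
\]
Polar coordinates in the middle plane give a smooth inverse, so $\tau$ is a diffeomorphism onto an open tube around $\gamma$. The tube lies in $U_3$, since $\norm{\tau(\theta,a,s,b)-\beta(\theta)}<2$. Let $\mathcal T$ be its compact part where $\norm{(a,s,b)}\le1/2$.

A point within distance $\delta$ of $\gamma(\theta_0)$ has coordinates with $|s|,\norm b\le\delta$, with $|\theta-\theta_0|\le\arcsin\delta\le2\delta$, and hence with $\norm a\le\delta+2\ell\delta$. So $\norm{(a,s,b)}\le5\ell\delta=1/2$. The closed $\delta$-neighborhood of $A$ is therefore contained in $\mathcal T\times[-1,1]$.

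Since $w=1$, the loop $\gamma$ is homotopic in $U_3$ to the constant loop at $0$, and hence to the unit circle $\theta\mapsto(0,\cos\theta,\sin\theta,0)$. By Theorem~\ref{bg:iso}, a smooth isotopy with compact support in $U_3$ carries $\gamma$ to this circle. It carries some neighborhood of $\gamma$ into $\{\norm u<2\}$. Take a smooth vector field with compact support in the open tube that equals $(0,-a,-s,-b)$ on $\mathcal T$, in the coordinates $\tau$. Its flow brings $\mathcal T$ into that neighborhood in finite time.

Composing the two, we get a smooth family of diffeomorphisms $(H_t)_{t\in[0,1]}$ of $\R^n$ that fix the complement of $U_3$, with $H_0=\mathrm{id}$ and $H_1(\mathcal T)\subset\{\norm u<2\}$. Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Then $\Phi(u,z)=H_{\chi(z)}(u)$ has the required properties.
\end{proof}

The sweep is used only to show that a network exists. The algorithm below never computes it.

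\begin{proof}[Proof of Theorem~\ref{thm:red}]
Let $c(w)=400R_0\ell$, $m=\lfloor N^{1/k}\rfloor$ and $r=20R_0/m$. The assumption on $N$ gives
\begin{equation}\label{eq:r}
r\le40R_0N^{-1/k}=c(w)N^{-1/k}\delta\le\delta/2 .
\end{equation}

\emph{Construction.} Compute finite rational sets within Hausdorff distance $r/2$ of $A$ and of $\Sigma$. For $A$, evaluate the computable Lipschitz curve $\gamma$ on a fine mesh. For $\Sigma$, take the centers of those cubes of a fine rational grid that meet it. This test is decidable by Theorem~\ref{bg:tarski}, since $\Sigma$ is semialgebraic with rational coefficients. Let $X_1$ and $X_2$ be maximal $r/2$-separated subsets of these two finite sets. The balls of radius $r$ around $X_1$ cover $A$, and those around $X_2$ cover $\Sigma$. Comparing volumes gives
\[
|X_1|,\ |X_2|\le(3+4R_0/r)^k\le(5R_0/r)^k=(m/4)^k\le N/4 .
\]
Add distinct rational points to $X_1$, within distance $r/2$ of one of its original points, until $|X_1|+|X_2|=N-2$. Give the points of $X_i$ the label $i$. Finally, add the point $(2R_0e_1,0)$ with label $1$ and the point $((2R_0+\delta)e_1,0)$ with label $2$.

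On $A$ we have $\rho\le2$ and $z=0$, so $A$ and $\Sigma$ are at distance at least $3$. The last two points are at distance at least $R_0$ from both sets. Hence the dataset has separation exactly $\delta$.

\emph{The case $w\ne1$.} A network that achieves radius $r$ equals $1$ on $A$ and $2$ on $\Sigma$. By Lemma~\ref{lem:no} and item 2 of Theorem~\ref{thm:sep}, it cannot have width $k$. So $\sigma_k(\D)\le r$, and \eqref{eq:r} gives the claim.

\emph{The case $w=1$.} Let $\sigma<\delta/2$, and let $\Phi$ be the sweep of Lemma~\ref{lem:yes}. We locate the images of the balls of radius $\sigma$ around the data points.
\begin{itemize}
\item The balls around $X_1$ lie within distance $r+\sigma\le\delta$ of $A$. Their images lie in $\{\norm u<2\}$.
\item The balls around $X_2$ lie within distance $\delta\le1/10$ of $\Sigma$. Each of their points satisfies either $\norm u\ge\rho(u)>4$, or both $|z|>2$ and $\norm u>2$. In either case $\Phi(u,z)=u$, so their images lie in $\{2<\norm u\le R_0+1\}$.
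\item On the last two balls we have $\rho>3$, so again $\Phi(u,z)=u$. Their images are two disjoint balls in $\{\norm u>R_0+1\}$.
\end{itemize}
The two classes thus have disjoint images. By item 1 of Theorem~\ref{thm:sep}, some network of width $k$ achieves radius $\sigma$. Hence $\sigma_k(\D)=\delta/2$.
\end{proof}

\section{Lemmas Used for Network Constructions}

\begin{lemma}\label{lem:sweep}
Let $\Phi$ be a sweep. On each compact subset of $\R^k$, $\Phi$ is a uniform limit of the first $n$ coordinates of maps in $\F$.
\end{lemma}

\begin{proof}
\emph{One push.} Let $\psi:\R^n\to\R$ be concave, let $v\in\R^n$, and let $s<s'$ with $\eta=s'-s$. Consider the maps
\[
F_1(u,z)=\big(u,\ \max\{z,s'-\eta\psi(u)\}\big),\qquad F_2(u,z)=\big(u+[s'-z]_+v/\eta,\ \max\{z,s'\}\big).
\]
The convex function $s'-\eta\psi$ is a locally uniform limit of maxima of finitely many affine functions, so $F_1\in\overline\F$. In the coordinates $(u-zv/\eta,\,z)$, the map $F_2$ is the update $z\leftarrow\max\{z,s'\}$, so $F_2\in\F$. We call $F_2\circ F_1\in\overline\F$ the \emph{push} by $(\psi,v)$ over $[s,s']$. At points with $0\le\psi(u)\le1$, it acts as
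\begin{equation}\label{eq:push}
(u,z)\mapsto\Big(u+\min\big\{\psi(u),\ [s'-z]_+/\eta\big\}\,v,\ \ \max\{z,s'\}\Big).
\end{equation}
The displacement of $u$ is then exactly $\psi(u)v$ if $z\le s$, is zero if $z\ge s'$, and never has norm more than $\norm v$.

\emph{The flow.} Choose $R$ such that the given compact set lies in $B(0,R)\times[-R,R]$, and $\Phi(u,z)=u$ whenever $\norm u\ge R$ or $|z|\ge R$. The vector field $X(t,u)=(\partial_t\Phi_t^{-1})(\Phi_t(u))$ is smooth and compactly supported. For a starting point $(u,z)\in B(0,R)\times[-R,R]$, the curve $p(t)=\Phi_t^{-1}(\Phi_z(u))$ stays in $B(0,R)$ and satisfies
\[
p'(t)=X(t,p(t)),\qquad p(z)=u,\qquad p(R)=\Phi(u,z).
\]
Let $q(u)=\frac12-\frac{\norm u^2}{4(R+2)^2}$. It is strongly concave and takes values in $[\frac14,\frac12]$ on $B(0,R+2)$. Choose $\Lambda$ so large that for every $t$ and every coordinate $c$, the function $q+X_c(t,\cdot)/\Lambda$ is concave and takes values in $[0,1]$ on $B(0,R+2)$. This is possible because $X$ and its second derivatives are bounded. Constants in $O(\cdot)$ below depend only on $X$, $R$, $\Lambda$ and $n$.

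\emph{One block.} Let $h=2R/m$, with $m$ so large that $2n\Lambda h\le1$, and let $t_j=-R+jh$. Split $[t_j,t_{j+1}]$ into $2n$ consecutive intervals. Block $j$ performs over these intervals, from lowest to highest, the pushes by
\[
\big(q+X_c(t_j,\cdot)/\Lambda,\ h\Lambda e_c\big)\quad\text{and}\quad(q,\ -h\Lambda e_c),\qquad c=1,\dots,n.
\]
Suppose that a point $(u,z)$ enters block $j$ with $\norm u\le R+1$. Each push moves $u$ by at most $h\Lambda$, so $u$ stays in $B(0,R+2)$ and \eqref{eq:push} applies throughout. The point leaves at height $\max\{z,t_{j+1}\}$, and $u$ moves by $O(h)$. If $z\ge t_{j+1}$, the point does not move at all. If $z\le t_j$, it meets every push at or below the lower end of the corresponding interval. The functions $\psi$ are uniformly Lipschitz on $B(0,R+2)$, so in this case the block sends $u$ to
\begin{equation}\label{eq:euler}
u+\sum_{c=1}^n h\Lambda\Big(q(u)+\frac{X_c(t_j,u)}\Lambda-q(u)\Big)e_c+O(h^2)=u+hX(t_j,u)+O(h^2).
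\end{equation}

\emph{All blocks.} Apply blocks $0,\dots,m-1$ to a starting point $(u,z)$ with $z\in[t_i,t_{i+1}]$. The blocks before block $i$ fix it. For $j>i$, its position after block $j-1$ has the form $(u_j,t_j)$. Let $E_j=\norm{u_j-p(t_j)}$. Then $E_{i+1}=O(h)$. As long as $E_j\le1$, equation \eqref{eq:euler} and Taylor's formula for $p$ give
\[
E_{j+1}\le(1+O(h))E_j+O(h^2).
\]
There are at most $2R/h$ steps. For small $h$, induction therefore gives $E_j=O(h)\le1$ for all $j$, uniformly in the starting point. In particular $\norm{u_m-\Phi(u,z)}=O(h)$. The composition of the blocks lies in $\overline\F$, and the lemma follows as $h\to0$.
\end{proof}

The next construction is a max--min string in the sense of \citet{hanin}. We adapt its affine functions to the data, which makes the depth polynomial and independent of the diameter of the dataset.

\begin{lemma}\label{lem:spare}
Let $(x_i,y_i)\in\R^n\times[C]$, $i\le N$, satisfy $\norm{x_i-x_j}\ge\delta>0$ whenever $y_i\ne y_j$, and let $0<\kappa\le1$. Some network of width $n+1$ and depth $O(CN^3\sqrt n/\kappa)$ achieves radius $\sigma=(1-\kappa)\delta/2$. For rational data, $\delta$ and $\kappa$, it can be computed in time polynomial in the input length, $C$ and $1/\kappa$.
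\end{lemma}

\begin{proof}
For each coordinate $c$, let $J_c=\bigcup_i[x_{ic},x_{ic}+\delta]$. Define $\Psi_c$ by $\Psi_c(0)=0$ and $\Psi_c'(t)=\operatorname{length}(J_c\cap(-\infty,t])$. The function $\Psi(u)=\sum_c\Psi_c(u_c)$ is convex, and its gradient is $1$-Lipschitz and has norm at most $N\delta\sqrt n$. Let $g_i=\nabla\Psi(x_i)$ and $a_i(u)=\Psi(x_i)+\langle g_i,u-x_i\rangle$.

In each coordinate, $|g_{ic}-g_{jc}|\ge\min\{|x_{ic}-x_{jc}|,\delta\}$. Hence $\norm{g_i-g_j}\ge\delta$ when $y_i\ne y_j$. For a convex function with $1$-Lipschitz gradient, $\Psi(x_i)-a_j(x_i)\ge\frac12\norm{g_i-g_j}^2$ \citep[Theorem~2.1.5]{nest}. So for $u\in B(x_i,\sigma)$ and $y_j\ne y_i$,
\begin{equation}\label{eq:margin}
a_i(u)-a_j(u)\ge\norm{g_i-g_j}\Big(\tfrac12\norm{g_i-g_j}-\sigma\Big)\ge\frac{\kappa\delta^2}2=:\mu .
\end{equation}

Let $a=\max_ja_j$ and $h=\mu/(4C)$. Let $\mathcal L$ be the set of integer multiples of $h$ within distance $N\delta^2\lceil\sqrt n\rceil+h$ of one of the numbers $a(x_i)$. Then $|\mathcal L|=O(CN^2\sqrt n/\kappa)$. The network carries the input $u$ and one more coordinate $z$, initially $0$. For each $t\in\mathcal L$ in increasing order, and for $j=1,\dots,N$, it performs
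\[
z\leftarrow\min\big\{\max\{z,\ y_j-b\},\ y_j+b\big\},\qquad\text{where }b=\frac{t-a_j(u)}{4h}.
\]
Each step takes two layers, since $b$ is affine in $u$.

Fix $u\in B(x_i,\sigma)$. Let $t^*$ be the least multiple of $h$ with $t^*\ge a(u)$. It belongs to $\mathcal L$, because $a$ is $N\delta\sqrt n$-Lipschitz. Let $j^*$ satisfy $a_{j^*}(u)=a(u)$. By \eqref{eq:margin}, $y_{j^*}=y_i$. In step $(t^*,j^*)$ we have $0\le b\le1/4$, so afterwards $|z-y_i|\le1/4$.

Each later step has $b\ge0$, and moves $z$ to the nearest point of $[y_j-b,y_j+b]$. This interval contains $y_i$. That is clear if $y_j=y_i$, and otherwise \eqref{eq:margin} gives $b\ge\mu/(4h)=C$. So $|z-y_i|$ never increases again, and the final value $s$ of $z$ satisfies $|s-y_i|\le1/4$.

It remains to round. Discard $u$, store $s$ in its place, and set $z=C$. For $j=C-1,\dots,1$, perform $z\leftarrow\max\{j,\min\{z,\ 2s-j-\frac12\}\}$. If $j\ge y_i$, then $2s-j-\frac12\le j$ and the step sets $z=j$. If $j<y_i$, then $2s-j-\frac12\ge y_i$ and the step keeps $z=y_i$. The output is therefore $y_i$.

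The depth is $O(N|\mathcal L|+C)$. For rational inputs, all weights are explicit rationals of polynomial bit length.
\end{proof}

\section{Background Material}\label{app:back}

\begin{theorem}[\citealp{novikov,boone}]\label{bg:word}
There is a finitely presented group for which no algorithm decides whether a given word in the generators and their inverses represents the identity.
\end{theorem}

\begin{theorem}[\citealp{tarski}]\label{bg:tarski}
The first-order theory of the ordered field $\R$ is decidable. In particular, given a rational dataset, integers $k,L$ and a real algebraic number $\sigma$, one can decide whether some network of width $k$ and depth at most $L$ achieves radius $\sigma$.
\end{theorem}

The second statement follows from the first because there are finitely many such architectures and the graph of the ReLU is semialgebraic.

The next statement combines the isotopy theorem of \citet{whitney}, for $m$-manifolds in dimension at least $2m+2$, with the isotopy extension theorem \citep[Chapter~8]{hirsch}.

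\begin{theorem}\label{bg:iso}
Let $U\subset\R^n$ be open, with $n\ge4$, and let $\gamma_0,\gamma_1$ be smooth embeddings of the circle in $U$ that are homotopic in $U$. Then there is a smooth family $(H_t)_{t\in[0,1]}$ of diffeomorphisms of $\R^n$, all equal to the identity outside one compact subset of $U$, with $H_0=\mathrm{id}$ and $H_1\circ\gamma_0=\gamma_1$.
\end{theorem}

\begin{theorem}\label{bg:gauss}
Let $\Gamma\in\R^{n\times d}$, $g\in\R^d$ and $g'\in\R^n$ have independent standard Gaussian entries.
\begin{enumerate}
\item If $Y$ is a compact set of unit vectors and $0<t\le n/\sqrt{n+1}-\mathbb E\max_{y\in Y}\langle g,y\rangle$, then $\Pr(Y\cap\ker\Gamma\ne\emptyset)\le e^{-t^2/2}$.
\item If $0\preceq M\preceq I$, then $\mathbb E\norm{\Gamma M^{1/2}}\le\sqrt n+\sqrt{\tr M}$.
\item If $0<b<1$, then $\Pr(\norm{g'}\le b\sqrt n)\le(b\sqrt e)^n$.
\end{enumerate}
\end{theorem}

Item 1 is the inequality of \citet{gordon} combined with Gaussian concentration; see \citet[Section~3]{chandra}. Item 2 is the Chevet--Gordon inequality \citep[Proposition~10.1]{halko}. Item 3 is the Chernoff bound for the chi-squared distribution.

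\end{document}
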